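# VARIATIONAL MODULUS OF CONVEXITY UNDER GENERAL ENVELOPES: EXACT CONDITIONS FOR COMMUTATION AND RECOVERY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly and Rockafellar proved that, for a prox-regular and prox-bounded function on $\mathbb R^n$, the strict second subderivative commutes with Moreau envelopes of small parameter. They deduced a rational law for the variational modulus of convexity. We extend their theorem to envelopes $\inf_x\{f(x)+c(x,y)\}$ between Hilbert spaces, for lower semicontinuous functions $f$ that make the minimization well posed and variationally strongly convex. For a strictly twice differentiable cost with nonzero mixed Hessian, one covering condition is equivalent both to commutation for all such $f$ and to recoverability of their modulus from the envelope. For infimal convolution with a strongly convex, possibly nonsmooth kernel, the criterion for commutation is strict twice differentiability of the conjugate kernel. For Moreau envelopes of prox-regular functions, we determine all parameters at which the rational law holds. In infinite dimensions the subderivative is taken on an ultrapower, because with norm-convergent directions the identity fails even for convex functions.

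**Key words.** Moreau envelope, Bregman envelope, generalized conjugacy, prox-regularity, strict second subderivative, variational modulus of convexity, twist condition.

**AMS subject classifications.** 49J52; 49J53; 49K40; 90C31.

## 1. Introduction.

Envelopes replace a nonsmooth function by the optimal value of a penalized problem, with a penalty chosen to suit the geometry at hand. For a function $f$ on a space $X$ and a *cost* $c$ on $X\times Y$, the *$c$-envelope* of $f$ is

$$e_cf(y):=\inf_{x\in X}\{f(x)+c(x,y)\}.\tag{1.1}$$

Up to signs, this is a generalized conjugate [18, Chap. 11]. The cost $\frac1{2\lambda}\|x-y\|^2$ gives the Moreau envelope $e_\lambda f$. Other choices give Bregman envelopes, infimal convolutions, and the $c$-transforms of optimal transport [20].

Second-order information about $f$ at a pair $(\bar x,\bar v)\in\operatorname{gph}\partial f$ is contained in the quotients

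$$\Delta^2_\tau f(x\,|\,v)(\eta):=\frac2{\tau^2}\big(f(x+\tau\eta)-f(x)-\tau\langle v,\eta\rangle\big),\qquad \tau>0.$$

The *strict second subderivative* $d^2_*f(\bar x\,|\,\bar v)(\eta)$ is the lower limit of $\Delta^2_\tau f(x\,|\,v)(\eta')$ as $\tau\downarrow0$, $\eta'\to\eta$, and $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$ with $f(x)\to f(\bar x)$; see [7, 17]. On $\mathbb R^n$, its infimum over the unit sphere is the *variational modulus of convexity* $m=\operatorname{cnv}f(\bar x\,|\,\bar v)$ [6, 17].

For lower semicontinuous (lsc), prox-bounded $f$ on $\mathbb R^n$ that is prox-regular at $\bar x$ for $\bar v$, and for small $\lambda>0$, Adly and Rockafellar [1, Lemma 3.3, Thm. 3.4] established that

$$d^2_*[e_\lambda f](x_\lambda\,|\,\bar v)=e_{\lambda/2}\big[d^2_*f(\bar x\,|\,\bar v)\big],\qquad \operatorname{cnv}e_\lambda f(x_\lambda\,|\,\bar v)=\frac m{1+\lambda m},\tag{1.2}$$

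where $x_\lambda=\bar x+\lambda\bar v$. They noted that the tools for infinite dimensions were missing, and they left open the extension to Bregman and other nonquadratic regularizations.

Which envelopes obey a rule like (1.2)? The difficulty comes from the moving base point. The strict subderivative inspects every nearby subgradient pair of $f$, while an envelope may see only some of them.

**Main contribution.** Let $X,Y$ be Hilbert spaces, and let $c$ be strictly twice differentiable at $(\bar x,\bar y)$, with gradient $(-\bar v,\bar w)$ and Hessian form $Q$. We consider lsc functions $f$ in *strong contact* with $c$. This means that (1.1) is well posed at $\bar y$ with solution $\bar x$, and that $f+c(\cdot,\bar y)$ has positive modulus at $(\bar x,0)$. Under a covering condition on $c$, we prove that

$$D^2_*[e_cf](\bar y\,|\,\bar w)(\xi)=\inf_\eta\big\{D^2_*f(\bar x\,|\,\bar v)(\eta)+Q(\eta,\xi)\big\}.\tag{1.3}$$

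Here $D^2_*$ extends $d^2_*$ to an ultrapower and equals $d^2_*$ in finite dimensions. The covering condition holds when the mixed Hessian of $c$ is surjective. On $\mathbb R^n\times\mathbb R^n$ it also holds under the twist condition, even if that Hessian is singular. Four theorems are built on this identity.

- Theorem 3.3 derives an exact formula for the modulus of the envelope, in which no ultrapower appears.
- Theorem 3.5 determines, for an lsc prox-regular function on a Hilbert space, all $\lambda>0$ at which the rational law holds. At every other $\lambda$, the envelope is not prox-regular at $x_\lambda$ for $\bar v$.
- Theorem 3.6 shows that the covering condition is necessary and sufficient for the envelope to determine the modulus of functions in strong contact. Unless the mixed Hessian vanishes, it is also necessary and sufficient for (1.3) to hold for all of them.
- Theorem 3.7 gives a necessary and sufficient condition for commutation with infimal convolution by a strongly convex kernel, which may be nonsmooth and extended-real-valued.

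No weak lower semicontinuity of $f$ is assumed.

**Relation to earlier work.** Phat and Rockafellar [14, Lemma 5.3] extended the first identity in (1.2) to all points of a localization neighborhood, still for Moreau envelopes on $\mathbb R^n$. The relation between positive levels of variational convexity and strong convexity of $e_\lambda f$ for small $\lambda$ is due to Khanh, Mordukhovich and Phat [10, Thm. 4.4]. A Hilbert-space version for weakly sequentially lsc functions is in [9, Cor. 6.11].

Differentiability of Bregman envelopes is studied in [11] and, for singular Hessians, in [8]. For $C^2$ functions $f$, (1.3) is the classical Schur complement formula and needs no covering condition. Our Lemma 3.1 is a stability statement of a known type [2, 12, 13]. The use of an exact identity between difference quotients comes from [1].

**Organization of the paper.** Section 2 sets up the second-order tools and the covering condition. Section 3 proves the commutation and recovery results and their converses. Section 4 gives examples, and Section 5 concludes. Two stability arguments are placed in the appendices.

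## 2. Second-Order Tools in Hilbert Spaces.

Throughout, $X$ and $Y$ are nonzero real Hilbert spaces and $\mathbb B(x,\rho)$ is a closed ball. To *restrict* a function to a ball is to give it the value $+\infty$ outside. We write $\partial f$ for the Fréchet subdifferential, which is empty where $f$ is not finite. Convergence in $\operatorname{gph}\partial f$ is *attentive* if the function values converge too.

Besides Ekeland's principle, Brouwer degree and convex duality, we use two standard facts.

**(F1)** If $\phi$ is proper and lsc on $X$, then $\partial\phi$ is nonempty on a dense subset of $\operatorname{dom}\phi$. If $\phi$ is also bounded below, it has a minimizing sequence $x_j$ with subgradients $a_j\in\partial\phi(x_j)$ tending to $0$ [4, Chap. 1].

**(F2)** A map that is strictly differentiable at a point, with surjective derivative, sends neighborhoods of that point to neighborhoods of its image (Graves' theorem [5, Sect. 5D]).

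### 2.1. Prox-regularity and the modulus.

For $\bar v\in\partial f(\bar x)$, put

$$\mathcal T_\varepsilon(f):=\{(x,v)\in\operatorname{gph}\partial f:\ \|x-\bar x\|<\varepsilon,\ \|v-\bar v\|<\varepsilon,\ f(x)<f(\bar x)+\varepsilon\}.$$

Following [1, Def. A.1], we call $s\in\mathbb R$ *admissible* if, for some $\varepsilon>0$,

$$f(x')\ge f(x)+\langle v,x'-x\rangle+\frac s2\|x'-x\|^2\quad\text{for all }(x,v)\in\mathcal T_\varepsilon(f),\ x'\in\mathbb B(\bar x,\varepsilon).\tag{2.1}$$

The modulus $\operatorname{cnv}f(\bar x\,|\,\bar v)$ is the supremum of the admissible numbers. We give it the value $-\infty$ if there are none, or if $\bar v\notin\partial f(\bar x)$. *Prox-regularity* at $\bar x$ for $\bar v$ means that the modulus exceeds $-\infty$.

In $\mathbb R^n$, limiting subgradient pairs are attentive limits of Fréchet pairs. Hence neither (2.1) nor $d^2_*f$ changes if limiting subgradients are used, as they are in [1].

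The next observation is a form of Šmulyan's differentiability argument.

**Lemma 2.1.** *Let $w\in\partial p(y)$, $y_j\to y$ and $\varepsilon_j\to0$. Suppose that, for some $K,\rho>0$,*

$$p(y_j+h)\le p(y)+\varepsilon_j+\langle w_j,h\rangle+K\|h\|^2\qquad(\|h\|\le\rho).$$

*Then $w_j\to w$.*

*Proof.* Given $\theta>0$, for all small $t>0$ we have $p(y+h)\ge p(y)+\langle w,h\rangle-\theta\|h\|$ when $\|h\|\le2t$. Compare the two bounds at $y_j+h_j$, where $\|h_j\|=t$ and $\langle w-w_j,h_j\rangle=t\|w-w_j\|$. This gives $\limsup_j\|w-w_j\|\le\theta+Kt$. ∎

### 2.2. The extended strict second subderivative.

In infinite dimensions, directions of nearly least curvature need not have a convergent subsequence. We retain them by the device that Berberian [3] used for approximate eigenvectors.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The *ultrapower* $\widehat X$ consists of the bounded sequences in $X$, modulo those with $\lim_{\mathcal U}\|\eta_k\|=0$. It is a Hilbert space with inner product $\lim_{\mathcal U}\langle\eta_k,\eta_k'\rangle$. It contains $X$, and it equals $X$ when $\dim X<\infty$. Bounded operators act termwise and keep their names. This action preserves products, adjoints, operator inequalities and surjectivity.

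An *attentive triple* for $f$ is a sequence $(x_k,v_k,\tau_k)$ such that $0<\tau_k\to0$ and $(x_k,v_k)\to(\bar x,\bar v)$ attentively in $\operatorname{gph}\partial f$. For $\eta\in\widehat X$, define

$$D^2_*f(\bar x\,|\,\bar v)(\eta):=\inf\ \lim_{\mathcal U}\Delta^2_{\tau_k}f(x_k\,|\,v_k)(\eta_k),\tag{2.2}$$

where the infimum is over all attentive triples and all representatives $(\eta_k)$ of $\eta$. Finitely many indices can always be ignored. The representatives of a point of $X$ are the bounded sequences converging to it along $\mathcal U$, so the restriction of $D^2_*f$ to $X$ is $d^2_*f$.

We call $\phi$ *strictly twice differentiable* at $\bar x$ if it is differentiable nearby and $\nabla\phi$ is strictly differentiable at $\bar x$. Every $C^2$ function qualifies. The derivative $M=\nabla^2\phi(\bar x)$ is self-adjoint, and integration along segments gives

$$\Delta^2_\tau\phi(x\,|\,\nabla\phi(x))(\eta)=\langle M\eta,\eta\rangle+o(1)\quad\text{as }(x,\tau)\to(\bar x,0),\tag{2.3}$$

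uniformly for bounded $\eta$. The following proposition adapts [17, Thm. 2.2, Prop. 2.3] and [1, Thm. A.2].

**Proposition 2.2.** *Let $\bar v\in\partial f(\bar x)$ and $q=D^2_*f(\bar x\,|\,\bar v)$.*

(a) *One has $q(0)\le0$ and $\operatorname{cnv}f(\bar x\,|\,\bar v)=\inf_{\|\eta\|=1}q(\eta)$. For real $s$, the modulus is at least $s$ if and only if $q\ge s\|\cdot\|^2$ on $\widehat X$.*

(b) *For $\phi$ as in (2.3), $D^2_*[f+\phi](\bar x\,|\,\bar v+\nabla\phi(\bar x))(\eta)=q(\eta)+\langle M\eta,\eta\rangle$.*

*Proof.* (a) The choice $\eta_k=0$ gives $q(0)\le0$. If $s$ is admissible, (2.1) gives $q\ge s\|\cdot\|^2$. If it is not, choose $(x_k,v_k)$ and $x_k'$ violating (2.1) for $\varepsilon=1/k$. Then $\tau_k=\|x_k'-x_k\|$ and $\eta_k=(x_k'-x_k)/\tau_k$ produce a unit vector $\eta$ with $q(\eta)\le s$. Every number below an admissible one is admissible, so both assertions about the modulus follow.

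(b) Combine $\partial(f+\phi)=\partial f+\nabla\phi$ with (2.3). ∎

### 2.3. Costs, contact, and covering.

Except in Section 3.4, the cost $c:X\times Y\to(-\infty,+\infty]$ is finite near $(\bar x,\bar y)$ and strictly twice differentiable at that point. Write

$$\nabla c(\bar x,\bar y)=(-\bar v,\bar w),\qquad \nabla^2c(\bar x,\bar y)=\begin{pmatrix}A&B\\B^*&C\end{pmatrix},$$

$$Q(\eta,\xi):=\langle A\eta,\eta\rangle+2\langle\eta,B\xi\rangle+\langle C\xi,\xi\rangle.$$

Thus $B:Y\to X$ is the mixed Hessian. Near $(\bar x,\bar y)$, set

$$b(x,y):=c(x,y)-c(x,\bar y),\qquad G(x,y):=-\nabla_xb(x,y).$$

The map $G$ is Lipschitz near $(\bar x,\bar y)$, vanishes for $y=\bar y$, and has strict derivative $(0,-B)$ at $(\bar x,\bar y)$. For each $\theta>0$, it follows that on a small product of balls $G(\cdot,y)$ is $\theta$-Lipschitz and

$$|b(x',y)-b(x,y)+\langle G(x,y),x'-x\rangle|\le\frac\theta2\|x'-x\|^2.\tag{2.4}$$

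Given $f$, we write $p:=e_cf$, $g_y:=f+c(\cdot,y)$ and $g:=g_{\bar y}$.

**Definition 2.3.** An lsc function $f:X\to(-\infty,+\infty]$, finite at $\bar x$, is *in contact* with $c$ at $(\bar x,\bar y)$ if

$$y_k\to\bar y,\quad\limsup_k g_{y_k}(x_k)\le g(\bar x)\quad\Longrightarrow\quad x_k\to\bar x.\tag{2.5}$$

The contact is *strong* if, in addition, $\operatorname{cnv}g(\bar x\,|\,0)>0$.

Contact makes $\bar x$ the unique minimizer of $g$, so $\bar v\in\partial f(\bar x)$. In (2.5) we also get $f(x_k)\to f(\bar x)$, by lower semicontinuity. Strong contact makes $f$ prox-regular, by Proposition 2.2.

In strong contact, (2.5) serves only to exclude distant competitors. Indeed, if $f$ is lsc and $\operatorname{cnv}g(\bar x\,|\,0)>0$, then its restriction to any sufficiently small ball around $\bar x$ is in strong contact. On such a ball $g$ grows quadratically, and $b(\cdot,y)\to0$ uniformly as $y\to\bar y$.

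**Definition 2.4.** The cost satisfies the *covering condition* at $(\bar x,\bar y)$ if, for every $\alpha>0$ and every small $\delta>0$, there is $\rho>0$ such that

$$\|u\|\le\rho,\quad\langle u,x-\bar x\rangle\ge\alpha\|x-\bar x\|^2\quad\Longrightarrow\quad u\in\operatorname{cl}G\big(x,\mathbb B(\bar y,\delta)\big).\tag{2.6}$$

**Proposition 2.5.** *The covering condition holds in each of the following cases:*

(a) *$B$ is surjective;*

(b) *$X=Y=\mathbb R^n$ and $y\mapsto\nabla_xc(\bar x,y)$ is injective near $\bar y$ (the local twist condition).*

*Proof.* The premise of (2.6) implies $\|x-\bar x\|\le\rho/\alpha$. It therefore suffices to solve $G(x,y)=u$ in $\mathbb B(\bar y,\delta)$ for all $(x,u)$ near $(\bar x,0)$. In case (a), apply (F2) to $(x,y)\mapsto(x,G(x,y))$. In case (b), the injective map $G(\bar x,\cdot)$ has degree $\pm1$ at $0$ on that ball. So does $G(x,\cdot)-u$ for $(x,u)$ near $(\bar x,0)$. ∎

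## 3. Commutation and spectral recovery for general envelopes.

### 3.1. The commutation identity.

We first describe the minimizers in (1.1). The proof is in Appendix A.

**Lemma 3.1 (Local minimizers).** *Let $f$ be in strong contact with $c$. There are $\sigma,\varepsilon>0$ and an open ball $V$ around $\bar y$ with the following properties.*

(a) *For $y\in V$, the function $g_y$ has a unique minimizer $P(y)$, and $-\nabla_xc(P(y),y)\in\partial f(P(y))$. The map $P$ is Lipschitz, $P(\bar y)=\bar x$, and $f\circ P$ is continuous.*

(b) *The envelope $p$ is $C^{1,1}$ on $V$, with $\nabla p(y)=\nabla_yc(P(y),y)$.*

(c) *For $y\in V$ and $(x,u)\in\mathcal T_\varepsilon(g)$, the localization being at $(\bar x,0)$,*

$$\sigma\|x-P(y)\|^2\le\langle u-G(x,y),\,x-P(y)\rangle.\tag{3.1}$$

**Lemma 3.2 (Commutation for a general cost).** *Let $f$ be in strong contact with $c$, and put $q=D^2_*f(\bar x\,|\,\bar v)$. If the covering condition holds, or if $B=0$, then*

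$$D^2_*p(\bar y\,|\,\bar w)(\xi)=\inf_{\eta\in\widehat X}\{q(\eta)+Q(\eta,\xi)\}\qquad(\xi\in\widehat Y).\tag{3.2}$$

*The inequality "$\ge$" requires neither of these two conditions.*

*Proof.* Let $y$ and $y+\tau\xi$ lie in $V$, and put $x=P(y)$ and $(-v,w)=\nabla c(x,y)$. Write the variable in (1.1) as $x+\tau\eta$. The terms linear in $\eta$ cancel, and we obtain

$$\Delta^2_\tau p(y\,|\,w)(\xi)=\min_{\eta\in X}\Big\{\Delta^2_\tau f(x\,|\,v)(\eta)+\Delta^2_\tau c\big((x,y)\,|\,(-v,w)\big)(\eta,\xi)\Big\}.\tag{3.3}$$

The minimum is attained at $\eta=(P(y+\tau\xi)-x)/\tau$.

*The inequality "$\ge$".* Take an attentive triple $(y_k,w_k,\tau_k)$ for $p$ and a representative $(\xi_k)$ of $\xi$. By Lemma 3.1, the corresponding $(x_k,v_k,\tau_k)$ form an attentive triple for $f$, and the minimizers $\eta_k$ in (3.3) are bounded. Let $\eta$ be their class. By (2.3), the $\mathcal U$-limit of (3.3) is at least $q(\eta)+Q(\eta,\xi)$.

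*The inequality "$\le$" under covering.* Take an attentive triple $(x_k,v_k,\tau_k)$ for $f$ and representatives $(\eta_k)$ and $(\xi_k)$. Put $u_k=v_k+\nabla_xc(x_k,\bar y)$, so that $(x_k,u_k)\to(\bar x,0)$ attentively in $\operatorname{gph}\partial g$. For large $k$, (3.1) at $y=\bar y$ gives $\langle u_k,x_k-\bar x\rangle\ge\sigma\|x_k-\bar x\|^2$. Hence there are $\delta_k\to0$ with $u_k\in\operatorname{cl}G(x_k,\mathbb B(\bar y,\delta_k))$ for large $k$.

Fix such a $k$ and choose $y^j\in\mathbb B(\bar y,\delta_k)$ with $G(x_k,y^j)\to u_k$. By (3.1), $x^j:=P(y^j)\to x_k$. Consequently $v^j:=-\nabla_xc(x^j,y^j)\to v_k$. Set $\eta^j:=\eta_k+(x_k-x^j)/\tau_k$, so that $x^j+\tau_k\eta^j=x_k+\tau_k\eta_k$. Since $f$ is lsc,

$$\limsup_j\Delta^2_{\tau_k}f(x^j\,|\,v^j)(\eta^j)\le\Delta^2_{\tau_k}f(x_k\,|\,v_k)(\eta_k).$$

Choose $j$ so that this inequality holds to within $1/k$ and $\|\eta^j-\eta_k\|\le1/k$. Put $y_k=y^j$. Then (3.3) and (2.3) give

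$$\Delta^2_{\tau_k}p(y_k\,|\,\nabla p(y_k))(\xi_k)\le\Delta^2_{\tau_k}f(x_k\,|\,v_k)(\eta_k)+Q(\eta_k,\xi_k)+o(1).$$

Take the $\mathcal U$-limit, and then the infimum over all choices.

*The case $B=0$.* Strong contact gives $q(\eta)+\langle A\eta,\eta\rangle\ge0$, with equality at $0$. The right side of (3.2) is therefore $\langle C\xi,\xi\rangle$. Taking $\eta=0$ in (3.3) proves "$\le$". ∎

For bounded self-adjoint operators $M$ on $X$ and $N$ on $Y$, write

$$f_M:=f+\tfrac12\langle M(\cdot-\bar x),\cdot-\bar x\rangle,\qquad p_N:=p+\tfrac12\langle N(\cdot-\bar y),\cdot-\bar y\rangle.$$

**Theorem 3.3 (Spectral transmission and recovery).** *Let $f$ be in strong contact with a cost satisfying the covering condition, and let $\gamma$ be the least point of the spectrum of $C$.*

(a) *With $M(s):=A-B(C-sI)^{-1}B^*$,*

$$\operatorname{cnv}p(\bar y\,|\,\bar w)=\sup\{s<\gamma:\ \operatorname{cnv}f_{M(s)}(\bar x\,|\,\bar v)\ge0\}.\tag{3.4}$$

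(b) *Suppose that $B$ is surjective and that $A+sI$ is positive and invertible. With $N(s):=B^*(A+sI)^{-1}B-C$,*

$$\operatorname{cnv}f(\bar x\,|\,\bar v)\ge s\iff\operatorname{cnv}p_{N(s)}(\bar y\,|\,\bar w)\ge0.$$

*Proof.* (a) The choice $\eta=0$ in (3.2) shows that the modulus of $p$ is at most $\gamma$. Let $s<\gamma$. By Proposition 2.2 and (3.2), this modulus is at least $s$ exactly when

$$q(\eta)+Q(\eta,\xi)-s\|\xi\|^2\ge0\quad\text{for all }\eta,\xi.$$

The minimum of the left side over $\xi$ is $q(\eta)+\langle M(s)\eta,\eta\rangle$. Proposition 2.2 now gives (3.4).

(b) If $q\ge s\|\cdot\|^2$, minimizing over $\eta$ in (3.2) gives $D^2_*p(\bar y\,|\,\bar w)(\xi)\ge-\langle N(s)\xi,\xi\rangle$. Conversely, assume this inequality for all $\xi$. Given $\eta$, choose $\xi$ with $B\xi=-(A+sI)\eta$. Then

$$0\le q(\eta)+Q(\eta,\xi)+\langle N(s)\xi,\xi\rangle=q(\eta)-s\|\eta\|^2.$$

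Proposition 2.2 translates both implications into the assertion. ∎

### 3.2. The Moreau envelope at every parameter.

When $B$ is surjective, the positivity required in strong contact is forced by the envelope. The following proposition is proved in Appendix B.

**Proposition 3.4.** *Suppose that $B$ is surjective, and that $f$ is in contact with $c$ and prox-regular at $\bar x$ for $\bar v$. Then $p$ is prox-regular at $\bar y$ for $\bar w$ if and only if the contact is strong.*

Now fix $\bar v\in\partial f(\bar x)$. Let $\Lambda$ be the set of $\lambda>0$ for which $f$ is in contact with $\frac1{2\lambda}\|x-y\|^2$ at $(\bar x,x_\lambda)$. Let $\lambda^*\in[0,\infty]$ be the supremum of those $\lambda>0$ for which

$$f(x)\ge f(\bar x)+\langle\bar v,x-\bar x\rangle-\frac1{2\lambda}\|x-\bar x\|^2\quad\text{for all }x\in X,\tag{3.5}$$

with $\lambda^*=0$ if there are none.

**Theorem 3.5 (The attenuation law on its exact range).** *Let $f:X\to(-\infty,+\infty]$ be lsc and prox-regular at $\bar x$ for $\bar v$, with modulus $m\in(-\infty,+\infty]$. Then $(0,\lambda^*)\subset\Lambda\subset(0,\lambda^*]$, and $\lambda^*>0$ if $f$ is prox-bounded. For every $\lambda>0$,*

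$$\operatorname{cnv}e_\lambda f(x_\lambda\,|\,\bar v)=\begin{cases}\dfrac m{1+\lambda m}&\text{if }\lambda\in\Lambda\text{ and }1+\lambda m>0,\\[2mm]-\infty&\text{otherwise,}\end{cases}\tag{3.6}$$

*where the fraction means $1/\lambda$ if $m=+\infty$. In the first case, $e_\lambda f$ is $C^{1,1}$ near $x_\lambda$ and*

$$D^2_*[e_\lambda f](x_\lambda\,|\,\bar v)=e_{\lambda/2}\big[D^2_*f(\bar x\,|\,\bar v)\big]\quad\text{on }\widehat X.$$

*Proof.* Inequality (3.5) says that $\bar x$ minimizes $g$, so $\Lambda\subset(0,\lambda^*]$. If (3.5) holds for some $\lambda'>\lambda$, then

$$g_{x_\lambda+h}(\bar x+d)\ge g(\bar x)+\langle\bar v,h\rangle+\frac{\|d-h\|^2}{2\lambda}-\frac{\|d\|^2}{2\lambda'},$$

which implies (2.5). If $f$ is prox-bounded, (3.5) holds for small $\lambda$: use (2.1) near $\bar x$ and a quadratic minorant elsewhere.

For this cost, $A=C=-B=I/\lambda$ and $\operatorname{cnv}g(\bar x\,|\,0)=m+1/\lambda$. In the first case of (3.6), the contact is therefore strong, and Lemmas 3.1 and 3.2 give the last assertion. Since $M(s)=-\frac s{1-\lambda s}I$, formula (3.4) gives

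$$\operatorname{cnv}e_\lambda f(x_\lambda\,|\,\bar v)=\sup\Big\{s<\frac1\lambda:\ \frac s{1-\lambda s}\le m\Big\}=\frac m{1+\lambda m}.$$

If $\lambda\in\Lambda$ and $1+\lambda m\le0$, Proposition 3.4 gives the value $-\infty$.

It remains to show that $\bar v\in\partial e_\lambda f(x_\lambda)$ implies $\lambda\in\Lambda$. Suppose $y_k\to x_\lambda$ and $\limsup_k g_{y_k}(x_k)\le e_\lambda f(x_\lambda)$. Lemma 2.1 applies with $w_k=(y_k-x_k)/\lambda$. It gives $w_k\to\bar v$, that is, $x_k\to\bar x$. Applying this to a minimizing sequence at $x_\lambda$ and using lower semicontinuity, we get $e_\lambda f(x_\lambda)=g(\bar x)$. Thus (2.5) holds. ∎

For $X=\mathbb R^n$, prox-bounded $f$ and small $\lambda$, Theorem 3.5 reduces to (1.2).

### 3.3. Necessity of the covering condition.

**Theorem 3.6 (Exact condition for commutation and recovery).** *Let $c$ be strictly twice differentiable at $(\bar x,\bar y)$. The following statements are equivalent:*

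(i) *$c$ satisfies the covering condition;*

(ii) *any two functions in strong contact with $c$ whose envelopes agree near $\bar y$ have the same modulus at $(\bar x,\bar v)$.*

*If $B\ne0$, they are also equivalent to:*

(iii) *identity (3.2) holds for every function in strong contact with $c$.*

*If $B=0$, statement (iii) always holds.*

*Proof.* We may take $\bar x=0$ and $\bar y=0$. Lemma 3.2 proves (i)$\Rightarrow$(iii) and the final assertion. Steps 1 and 2 treat the failure of (i), and Steps 3 and 4 prove (i)$\Rightarrow$(ii).

*Step 1: a convex function through uncovered pairs.* Suppose (i) fails. Then there are $\alpha>0$, a small $\delta>0$, and pairs $(x_k,u_k)\to(0,0)$ with

$$a_k:=\langle u_k,x_k\rangle\ge\alpha\|x_k\|^2,\qquad\operatorname{dist}\big(u_k,G(x_k,\mathbb B(0,\delta))\big)>0.$$

Here $u_k\ne0$, because $G(x_k,0)=0$. If $x_k=0$, replace it by a small positive multiple of $u_k$. Since $G$ is Lipschitz, both properties survive, and we may assume $a_k>0$.

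Passing inductively to a subsequence, we arrange that $|\langle u_i,x_k\rangle|\le(a_i+a_k)/4$ for $i\ne k$. Add the index $0$, with $x_0=u_0=0$ and $a_0=0$. As in standard strongly convex interpolation (cf. [19]), put $\bar\mu=\alpha/8$ and

$$\ell_i(x):=\frac{a_i}2+\langle u_i,x-x_i\rangle+\frac{\bar\mu}2\|x-x_i\|^2,\qquad h:=\sup_{i\ge0}\ell_i.$$

For $i\ne k$,

$$\ell_k(x_k)-\ell_i(x_k)=\frac{a_i+a_k}2-\langle u_i,x_k\rangle-\frac{\bar\mu}2\|x_k-x_i\|^2\ge\frac{a_i+a_k}8.$$

In particular $h(0)=0$, while $h\ge\ell_0=\frac{\bar\mu}2\|\cdot\|^2$.

The $\ell_i$ are equi-Lipschitz on bounded sets. For each $k\ge1$ we can therefore choose $D_k=\mathbb B(x_k,r_k)$, with $0<r_k<\|x_k\|$, such that:

- $\ell_k>\sup_{i\ne k}\ell_i$ on a neighborhood of $D_k$;
- $\nabla\ell_k(x)\notin G(x,\mathbb B(0,\delta))$ for every $x\in D_k$.

These balls are pairwise disjoint and do not contain $0$.

*Step 2: lowering the curvature without changing the envelope.* For $0<\mu\le\bar\mu$, let

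$$h_\mu:=\max\Big\{h,\ \sup_{k\ge1}\Big[\ell_k+\frac{\bar\mu-\mu}2\big(r_k^2-\|\cdot-x_k\|^2\big)\Big]\Big\}.$$

This function is lsc and $\mu$-strongly convex. It majorizes $h=h_{\bar\mu}$ and equals $h$ outside $\bigcup_kD_k$. On $D_k$ it is quadratic with Hessian $\mu I$, and $\nabla h_\mu(x_k)=u_k\to0$ and $h_\mu(x_k)\to0$. Hence $D^2_*h_\mu(0\,|\,0)=\mu\|\cdot\|^2$.

Let $f^\mu$ be the restriction of $h_\mu-c(\cdot,0)$ to a fixed small ball around $0$. Each $f^\mu$ is in strong contact with $c$, and

$$D^2_*f^\mu(0\,|\,\bar v)(\eta)=\mu\|\eta\|^2-\langle A\eta,\eta\rangle.$$

For small $y$, the minimizer $P(y)$ belonging to $f^{\bar\mu}$ satisfies $G(P(y),y)\in\partial h(P(y))$, so it lies in no $D_k$. Thus $f^\mu\ge f^{\bar\mu}$ with equality at $P(y)$. It follows that all the $f^\mu$ have the same envelope near $0$.

Their moduli are distinct, so (ii) fails. For $f^\mu$, the right side of (3.2) is $\langle C\xi,\xi\rangle-\|B\xi\|^2/\mu$, while the left side is independent of $\mu$. So (iii) fails if $B\ne0$.

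*Step 3: a differential inequality.* Assume (i), and let $f_1,f_2$ be in strong contact with the same envelope $p$ near $0$. Let $g_i$ and $P_i$ be the associated objects, with common $\sigma,\varepsilon,V$ in Lemma 3.1. For a small fixed $\rho_0>0$, define

$$\Phi_i(u):=\sup_{\|x\|\le\rho_0}\{\langle u,x\rangle-g_i(x)\}.$$

Apply Lemma 3.1 to the cost $-\langle x,u\rangle$. It shows that $\Phi_i$ is $C^{1,1}$ near $0$, that $S_i(u):=\nabla\Phi_i(u)$ is the maximizer, and that $(S_i(u),u)\to(0,0)$ attentively in $\operatorname{gph}\partial g_i$ as $u\to0$. By (3.1), every pair of that graph attentively close to $(0,0)$ has this form.

Since $g_1(0)=g_2(0)$, the difference $\Psi:=\Phi_1-\Phi_2$ satisfies $|\Psi(u)|\le K\|u\|^2$ near $0$, for some $K>0$. Fix $\theta\in(0,\sigma]$ with $32K\theta<1$. We claim that, on a small ball $\mathbb B(0,\rho)$,

$$\Psi(u)\le2\theta\|\nabla\Psi(u)\|^2.\tag{3.7}$$

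Choose a ball $U$ around $0$ and $\delta>0$ such that $\mathbb B(0,\delta)\subset V$, $P_2(\mathbb B(0,\delta))\subset U$, and $G(\cdot,y)$ is $\theta$-Lipschitz on $U$ for $\|y\|\le\delta$. For small $u$, put $x_i=S_i(u)\in U$. By (3.1) at $y=0$ and covering, there are $y^j\in\mathbb B(0,\delta)$ with $G(x_1,y^j)\to u$. For $z^j=P_2(y^j)$, inequality (3.1) gives

$$\sigma\|z^j-x_2\|\le\|u-G(x_2,y^j)\|\le\theta\|x_1-x_2\|+o(1).$$

Hence $\|z^j-x_1\|\le2\|x_1-x_2\|+o(1)$. Because the envelopes agree,

$$g_2(z^j)+b(z^j,y^j)=p(y^j)\le g_1(x_1)+b(x_1,y^j).$$

Testing the supremum $\Phi_2(u)$ at $z^j$ and using (2.4), we obtain

$$\Psi(u)\le\langle u,x_1-z^j\rangle+b(x_1,y^j)-b(z^j,y^j)\le\frac\theta2\|z^j-x_1\|^2+o(1).$$

Since $\nabla\Psi(u)=x_1-x_2$, this proves (3.7).

*Step 4: equality of the moduli.* Suppose $\Psi(u_0)>0$ with $\|u_0\|<\rho/2$. On $\mathbb B(0,\rho)$, the continuous function $\psi=\sqrt{\max\{\Psi,0\}}$ takes values in $[0,\sqrt K\rho]$. Ekeland's principle gives $u_1$ with $\|u_1-u_0\|\le\rho/2$ and $\psi(u_1)\ge\psi(u_0)>0$, such that $\psi\le\psi(u_1)+2\sqrt K\|\cdot-u_1\|$ on the ball.

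The point $u_1$ is interior, so $\|\nabla\psi(u_1)\|\le2\sqrt K$. Equivalently, $\|\nabla\Psi(u_1)\|^2\le16K\Psi(u_1)$. This contradicts (3.7), because $32K\theta<1$. Thus $\Psi\le0$ near $0$, and by symmetry $\Psi=0$ near $0$.

It follows that $S_1=S_2$ and $g_1\circ S_1=g_2\circ S_2$ near $0$. Hence $f_1(x)=f_2(x)$ whenever $(x,v)$ is attentively close to $(0,\bar v)$ in either $\operatorname{gph}\partial f_1$ or $\operatorname{gph}\partial f_2$.

Let $m_i$ be the two moduli, and choose $\lambda>0$ with $1+\lambda m_i>0$. Restrict both functions to a ball so small that they are in strong contact with the Moreau cost at $(0,\lambda\bar v)$. For $y$ near $\lambda\bar v$, Lemma 3.1(a) shows that the two functions agree at each other's proximal points. Their Moreau envelopes therefore coincide near $\lambda\bar v$, and (3.6) gives $m_1=m_2$. ∎

### 3.4. Nonsmooth kernels.

For convolution costs we can also determine the smoothness that commutation requires. Write $\square$ for infimal convolution. Let $\varphi:X\to(-\infty,+\infty]$ be proper, lsc and $\sigma$-strongly convex, with $\sigma>0$. Its conjugate $H=\varphi^*$ has a $(1/\sigma)$-Lipschitz gradient. Fix $\bar v\in\partial\varphi(\bar z)$ and $\bar x\in X$, and put $\bar y=\bar x+\bar z$.

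**Theorem 3.7 (Kernels that commute).** *The following statements are equivalent:*

(i) *$H$ is strictly twice differentiable at $\bar v$;*

(ii) *for every lsc $f:X\to(-\infty,+\infty]$ with $\operatorname{cnv}f(\bar x\,|\,\bar v)>-\sigma$ that satisfies (2.5) for $c(x,y)=\varphi(y-x)$,*

$$D^2_*[f\,\square\,\varphi](\bar y\,|\,\bar v)=D^2_*f(\bar x\,|\,\bar v)\ \square\ D^2_*\varphi(\bar z\,|\,\bar v).\tag{3.8}$$

*Proof.* *Step 1: correspondence of base pairs.* Let $f$ be as in (ii), and put $p=f\,\square\,\varphi$. Choose an admissible $s>-\sigma$, with radius $\varepsilon$. There are $\nu,r>0$ such that

$$s\|\eta\|^2+\sigma\|\xi-\eta\|^2\ge\nu\|\eta\|^2-r\|\xi\|^2\quad\text{for all }\eta,\xi.\tag{3.9}$$

By (2.5), there is $\gamma>0$ such that

$$f(x')+\varphi(y'-x')\ge p(\bar y)+\gamma\quad\text{if }\|x'-\bar x\|>\varepsilon,\ \|y'-\bar y\|\le\gamma.\tag{3.10}$$

Let $(x,v)\in\operatorname{gph}\partial f$ be attentively close to $(\bar x,\bar v)$, and put $z=\nabla H(v)$ and $y=x+z$. The value $\varphi(z)=\langle v,z\rangle-H(v)$ is close to $\varphi(\bar z)$. For $x'\in\mathbb B(\bar x,\varepsilon)$, inequalities (2.1) and (3.9) and strong convexity give

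$$f(x')+\varphi(y'-x')\ge f(x)+\varphi(z)+\langle v,y'-y\rangle-\frac r2\|y'-y\|^2.$$

Together with (3.10), this shows that $p>-\infty$ near $\bar y$, that $p(y)=f(x)+\varphi(z)$, and that $v\in\partial p(y)$. Consequently,

$$\Delta^2_\tau p(y\,|\,v)=\Delta^2_\tau f(x\,|\,v)\ \square\ \Delta^2_\tau\varphi(z\,|\,v).\tag{3.11}$$

Conversely, let $(y,v)\in\operatorname{gph}\partial p$ be attentively close to $(\bar y,\bar v)$, and put $z=\nabla H(v)$. For $t\downarrow0$, choose $z_t$ with $f(y-z_t)+\varphi(z_t)\le p(y)+t^2$. These points are bounded, by (3.10). Convexity and strong convexity give

$$p(y+t(z-z_t))\le p(y)+t^2+t\big(\varphi(z)-\varphi(z_t)\big)\le p(y)+t^2+t\langle v,z-z_t\rangle-\frac{t\sigma}2\|z-z_t\|^2.$$

Since $v\in\partial p(y)$, we get $z_t\to z$. By lower semicontinuity, $x=y-z$ satisfies $p(y)=f(x)+\varphi(z)$. Then $f(x+h)-f(x)\ge p(y+h)-p(y)$, so $v\in\partial f(x)$. Thus attentive triples for $f$ and $p$ correspond through $y_k=x_k+\nabla H(v_k)$.

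*Step 2: the inequality "$\ge$" in (3.8).* Consider an attentive triple for $p$ and a bounded sequence $(\xi_k)$ along which the quotients have $\mathcal U$-limit below $+\infty$. They are then bounded above on a set in $\mathcal U$. For $k$ in this set, choose $\eta_k$ attaining the infimum in (3.11) to within $1/k$; put $\eta_k=0$ otherwise.

By (3.10), $x_k+\tau_k\eta_k\in\mathbb B(\bar x,\varepsilon)$ for large $k$. By (2.1), strong convexity and (3.9), the $\eta_k$ are then bounded. Passing to the limit in (3.11) gives "$\ge$".

*Step 3: (i) implies "$\le$".* For $v\in\partial\varphi(z)$, Fenchel's inequality reads

$$\Delta^2_\tau\varphi(z\,|\,v)(\zeta)+\Delta^2_\tau H(v\,|\,z)(a)\ge2\langle\zeta,a\rangle,\tag{3.12}$$

with equality for $\zeta=(\nabla H(v+\tau a)-z)/\tau$.

Let $M=\nabla^2H(\bar v)\ge0$, and let $\zeta\in\widehat X$ have $L:=D^2_*\varphi(\bar z\,|\,\bar v)(\zeta)<\infty$. We show that the value $L$ is reached along *every* attentive triple $(z_k,v_k,\tau_k)$ for $\varphi$.

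By (3.12) and (2.3), $L\ge2\langle\zeta,a\rangle-\langle Ma,a\rangle$ for all $a\in\widehat X$. For $a^n=(M+n^{-1}I)^{-1}\zeta$, this gives

$$\langle Ma^n,a^n\rangle\le L,\qquad\|Ma^n-\zeta\|^2\le L/n.$$

Choose representatives $(a^n_k)$ and $(\zeta_k)$, and put $\zeta_k^n=(\nabla H(v_k+\tau_ka_k^n)-z_k)/\tau_k$. By (i), $(\zeta^n_k)_k$ represents $Ma^n$. By equality in (3.12), its quotients have $\mathcal U$-limit $\langle Ma^n,a^n\rangle$. Hence $\mathcal U$ contains each set

$$J_n=\big\{k\ge n:\ \|\zeta^n_k-\zeta_k\|^2\le(L+1)/n,\ \ \Delta^2_{\tau_k}\varphi(z_k\,|\,v_k)(\zeta^n_k)\le L+1/n\big\}.$$

For $k\in J_1$, let $\zeta_k'=\zeta_k^n$, where $n$ is largest with $k\in J_n$. Put $\zeta_k'=\zeta_k$ otherwise. Then $(\zeta_k')$ represents $\zeta$, and its quotients have $\mathcal U$-limit at most $L$.

Given an attentive triple for $f$ and a bounded sequence $(\eta_k)$, apply this with $z_k=\nabla H(v_k)$, and evaluate (3.11) at $\eta_k+\zeta_k'$. Taking infima proves "$\le$".

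*Step 4: (ii) implies (i).* Fix $\beta>1/\sigma$ and define

$$F(v):=\frac\beta2\|v-\bar v\|^2+\langle\bar y,v\rangle-H(v),\qquad f:=F^*.$$

The function $F$ is convex with Lipschitz gradient, and $\nabla F(\bar v)=\bar x$. So $f$ is strongly convex and $\bar v\in\partial f(\bar x)$. Adding the strong convexity inequalities for $f$ and $\varphi$ verifies (2.5). Moreover, $f\,\square\,\varphi=(F+H)^*$ is quadratic with Hessian $I/\beta$.

Put $R_{v,\tau}=\Delta^2_\tau H(v\,|\,\nabla H(v))$. The corresponding quotient of $F$ is $\beta\|\cdot\|^2-R_{v,\tau}$. Take two sequences $(v_k,\tau_k)$ and $(v_k',\tau_k')$ tending to $(\bar v,0)$, and a bounded sequence $(a_k)$ with class $a$. Use the equality case of (3.12) for $\varphi$ along the first sequence, and for $f$ along the second. With (3.8), this produces $\zeta,\eta\in\widehat X$ such that

$$\frac{\|\zeta+\eta\|^2}\beta\le2\langle\zeta+\eta,a\rangle-\beta\|a\|^2+\lim_{\mathcal U}\big[R_{v_k',\tau_k'}(a_k)-R_{v_k,\tau_k}(a_k)\big].$$

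Completing the square shows that the limit is nonnegative. Since the sequences are arbitrary, $R_{v,\tau}$ is uniformly Cauchy on bounded sets as $(v,\tau)\to(\bar v,0)$.

The gradients of these functions are $(2/\sigma)$-Lipschitz. If two of them differ by at most $\theta$ on $\mathbb B(a,t)$, their gradients at $a$ therefore differ by at most $2\theta/t+2t/\sigma$. Hence

$$\tfrac12\nabla R_{v,\tau}(a)=\frac{\nabla H(v+\tau a)-\nabla H(v)}\tau$$

converges uniformly on bounded sets to a Lipschitz map. Splitting the increment $\tau(a+a')$ at $v+\tau a$ shows that this map is additive, hence linear. This is strict differentiability of $\nabla H$ at $\bar v$. ∎

*Remark 3.8.* On $\mathbb R^n$, conjugacy preserves epi-convergence [18, Thm. 11.34]. By (3.12) and the end of Step 4, condition (i) is then the strict twice epi-differentiability of $\varphi$ studied in [15]. For $\varphi=\|\cdot\|_1+\frac12\|\cdot\|^2$, the map $\nabla H$ is soft thresholding, so (i) holds exactly when no coordinate of $\bar v$ equals $\pm1$.

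## 4. Worked-out examples: Bregman, degenerate, and infinite-dimensional.

### 4.1. Bregman envelopes.

Let $h$ be convex, $C^2$ near $\bar x$ and $C^3$ near $\bar y$. For $y$ near $\bar y$, set

$$c(x,y)=\lambda^{-1}\big[h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big].$$

Then $\lambda\bar v=\nabla h(\bar y)-\nabla h(\bar x)$ and $\lambda G(x,y)=\nabla h(y)-\nabla h(\bar y)$. The Hessian blocks are given by

$$\lambda A=\nabla^2h(\bar x),\qquad\lambda B=-\nabla^2h(\bar y),\qquad\lambda C=\nabla^2h(\bar y)+\nabla^3h(\bar y)[\bar y-\bar x].$$

The covering condition says exactly that $\nabla h(\bar y)$ is interior to $\operatorname{cl}\nabla h(\mathbb B(\bar y,\delta))$ for every small $\delta$. It holds if $\nabla^2h(\bar y)$ is invertible. On $\mathbb R^n$ it holds whenever $h$ is strictly convex, for example for $h(x)=\sum_ix_i^4$ at points where the Hessian is singular. In these cases (3.2) and (3.4) apply to every $f$ in strong contact, which answers the Bregman question of [1] for such functions.

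If $\bar y=\bar x$ and $W=\nabla^2h(\bar x)$ is invertible, then $Q(\eta,\xi)=\lambda^{-1}\langle W(\eta-\xi),\eta-\xi\rangle$. The rational law then holds unchanged for functions in strong contact, with both moduli measured in the norm $\langle W\cdot,\cdot\rangle^{1/2}$.

### 4.2. The Hessian of the cost does not decide.

On $\mathbb R^2\times\mathbb R^2$, consider $c_j(x,y)=-x_1y_1-x_2y_2^j$ at the origin, for integers $j\ge2$. All these costs have the same Hessian there, with $B\ne0$. Since $G(x,y)=(y_1,y_2^j)$, the covering condition holds exactly for odd $j$. By Theorem 3.6, commutation and recovery hold for all functions in strong contact when $j$ is odd. Both fail for some such functions when $j$ is even.

### 4.3. The two restrictions on the Moreau parameter.

Let $f(x)=x^2\sin^2(\log|x|)$ with $f(0)=0$, at the pair $(0,0)$. This function is $C^{1,1}$, and for $x\neq0$,

$$f''(x)=1+\cos(2\log|x|)+3\sin(2\log|x|).$$

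Hence $m=1-\sqrt{10}$, while $f\ge0$ gives $\lambda^*=\infty$. The rational law holds for $\lambda<1/(\sqrt{10}-1)$. From that value on, $e_\lambda f$ is not prox-regular at $0$, although $0$ remains the only proximal point.

In contrast, the indicator of $\{0,1\}$ at the pair $(0,1)$ has $m=+\infty$ and $\lambda^*=1/2$. Neither restriction in (3.6) implies the other.

### 4.4. Norm-convergent directions do not suffice.

**Proposition 4.1.** *Every infinite-dimensional Hilbert space carries a continuous convex function $f$ with $d^2_*f(0\,|\,0)=\|\cdot\|^2$ and $\operatorname{cnv}f(0\,|\,0)=0$, for which the first identity in (1.2) fails at every $\lambda>0$.*

*Proof.* Let $(e_k)_{k\ge0}$ be orthonormal. For $k\ge1$, put $z_k=2^{-k}e_0$, $r_k=2^{-k-2}$ and $A_k=I+e_0\otimes e_k+e_k\otimes e_0$, so that $0\le A_k\le2I$. Define

$$f_0=\tfrac32\|\cdot\|^2,\qquad f_k=f_0+\tfrac12r_k^2-\tfrac12\langle(3I-A_k)(\cdot-z_k),\cdot-z_k\rangle,\qquad f=\sup_{k\ge0}f_k.$$

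Each $f_k$ is convex with Hessian $A_k$, and $f_k<f_0$ outside $\mathbb B(z_k,r_k)$. These balls are disjoint. We have $f_0\le f\le f_0+\|\cdot\|^2$, and $f=f_k$ near $z_k$.

On the $k$th ball, subgradients of $f$ are convex combinations of the active gradients of $f_0$ and $f_k$. Hence $\Delta^2_\tau f(x\,|\,v)(\eta)\ge\langle A_k\eta,\eta\rangle$ there, with equality at $z_k$ for small $\tau$. At all other points the quotient is at least $3\|\eta\|^2$.

As $k\to\infty$ and $\eta'\to\eta$ in norm, $\langle A_k\eta',\eta'\rangle\to\|\eta\|^2$. This gives $d^2_*f(0\,|\,0)=\|\cdot\|^2$. Convexity and $A_k(e_0-e_k)=0$ give $\operatorname{cnv}f(0\,|\,0)=0$.

Near $(1+3\lambda)z_k$, the envelope $e_\lambda f$ is quadratic with Hessian $A_k(I+\lambda A_k)^{-1}$. Therefore

$$d^2_*[e_\lambda f](0\,|\,0)(e_0)\le\frac1{1+2\lambda}<\frac1{1+\lambda}=e_{\lambda/2}\big[d^2_*f(0\,|\,0)\big](e_0).\qquad∎$$

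## 5. Conclusion.

The commutation theorem of [1] extends to Hilbert spaces and nonquadratic costs, provided directions are taken in the ultrapower. For strictly twice differentiable costs and functions in strong contact, the covering condition characterizes recovery of the modulus. It also characterizes commutation when the mixed Hessian is nonzero. For strongly convex kernels, commutation is characterized by strict twice differentiability of the conjugate.

These results do not cover nonsmooth costs outside the convolution class, such as action functionals with state constraints. Nor do they give quantitative stability of recovery when the mixed Hessian is singular.

## Appendix A. Proof of Lemma 3.1.

Choose $\sigma>0$ such that $2\sigma$ is admissible for $g$ at $(\bar x,0)$, with radius $\varepsilon$. Shrink $\varepsilon$ so that $c$ and $\nabla c$ are Lipschitz on $\mathbb B(\bar x,\varepsilon)\times\mathbb B(\bar y,\varepsilon)$, and (2.4) holds there with $\theta=\sigma$. Adding (2.1) and (2.4) gives

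$$g_y(x')\ge g_y(x)+\langle u-G(x,y),x'-x\rangle+\frac\sigma2\|x'-x\|^2\tag{A.1}$$

for $(x,u)\in\mathcal T_\varepsilon(g)$, $x'\in\mathbb B(\bar x,\varepsilon)$ and $y\in\mathbb B(\bar y,\varepsilon)$.

By (2.5), there is $\gamma\in(0,\varepsilon)$ with the following property. If $\|y-\bar y\|<\gamma$ and $g_y(x)\le g_y(\bar x)+\gamma$, then $\|x-\bar x\|$, $\|G(x,y)\|$ and $|g(x)-g(\bar x)|$ are all less than $\varepsilon/2$. Let $V$ be the open ball of radius $\gamma$ around $\bar y$.

For $y\in V$, the restriction of $g_y$ to $\mathbb B(\bar x,\varepsilon)$ is lsc and bounded below, with infimum $p(y)$. By (F1), it has a minimizing sequence $x_j$ with subgradients $a_j\to0$. For large $j$, the pair $(x_j,a_j+G(x_j,y))$ lies in $\mathcal T_\varepsilon(g)$. Then (A.1) gives

$$\frac\sigma2\|x_i-x_j\|^2\le g_y(x_i)-g_y(x_j)+2\varepsilon\|a_j\|.$$

So $(x_j)$ is Cauchy, and its limit $P(y)$ is a minimizer.

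By Fermat's rule and the choice of $\gamma$, we have $(P(y),G(P(y),y))\in\mathcal T_\varepsilon(g)$. Inequality (A.1) at this pair gives uniqueness. Adding it to (A.1) at $(x,u)$ gives (3.1). Applying (3.1) to $(x,u)=(P(y'),G(P(y'),y'))$ shows that $P$ is Lipschitz.

Finally,

$$c(P(y'),y')-c(P(y'),y)\le p(y')-p(y)\le c(P(y),y')-c(P(y),y).$$

This proves (b), and hence the continuity of $f\circ P=p-c(P(\cdot),\cdot)$. ∎

## Appendix B. Proof of Proposition 3.4.

Strong contact makes $p$ of class $C^{1,1}$ near $\bar y$, hence prox-regular. For the converse, take $\bar x=0$ and $\bar y=0$, and assume that $p$ is prox-regular at $0$ for $\bar w$.

*Step 1: quadratic growth at the minimizers.* Since $B^*$ is bounded below, there are $\beta,K>0$ such that, near $(0,0)$, the gradient $\nabla c$ is $K$-Lipschitz and

$$\|\nabla_yc(x,y)-\nabla_yc(x',y)\|\ge\beta\|x-x'\|.\tag{B.1}$$

By (2.5), minimizing sequences for $p(y)$ eventually lie in any prescribed ball around $0$, once $y$ is small enough. As $f$ is bounded below near $0$, it follows that $p$ is finite and Lipschitz near $0$. By (F1), the set $E=\{y:\partial p(y)\ne\emptyset\}$ is dense there.

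Let $y\in E$ be small, let $w\in\partial p(y)$, and let $(x_j)$ be a minimizing sequence for $g_y$. Lemma 2.1 gives $\nabla_yc(x_j,y)\to w$. By (B.1), $x_j$ converges to a minimizer $P(y)$, and $w=\nabla_yc(P(y),y)$. In particular, $P(y)\to0$ and $w\to\bar w$ as $y\to0$ in $E$.

Prox-regularity now gives $r>0$ such that $p(y+h)\ge p(y)+\langle w,h\rangle-r\|h\|^2$ for all small $y\in E$ and all small $h$. For small $x'$, put $d=w-\nabla_yc(x',y)$. Then

$$g_y(x')\ge p(y+h)-\langle\nabla_yc(x',y),h\rangle-K\|h\|^2\ge p(y)+\langle d,h\rangle-(r+K)\|h\|^2.$$

Take $h=d/(2(r+K))$, which is small, and use (B.1). With $\sigma=\beta^2/(4(r+K))$, we obtain

$$g_y(x')\ge p(y)+\sigma\|x'-P(y)\|^2\tag{B.2}$$

for $x'$ in a fixed ball around $0$ and all small $y\in E$.

Adding (B.2) for two such points gives

$$2\sigma\|P(y)-P(y')\|^2\le K\|y-y'\|\,\|P(y)-P(y')\|.$$

So $P$ extends to a Lipschitz map near $0$. By lower semicontinuity, its values remain minimizers, and (B.2) persists.

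*Step 2: passage to linear perturbations.* The map $y\mapsto G(P(y),y)$ has strict derivative $-B$ at $0$. By (F2), every small $u$ equals $G(P(y),y)$ for some $y=y(u)$, where $y(0)=0$ and $y(u)\to0$ as $u\to0$. Put $S(u)=P(y(u))$. From (B.2) and (2.4) with $\theta=\sigma$,

$$g(x')\ge g(S(u))+\langle u,x'-S(u)\rangle+\frac\sigma2\|x'-S(u)\|^2\tag{B.3}$$

for $x'$ in a fixed ball around $0$ and all small $u$. Hence $S$ is monotone and Lipschitz near $0$, and $(S(u),u)\to(0,0)$ attentively in $\operatorname{gph}\partial g$.

*Step 3: there are no other nearby pairs.* This step parallels the theory of tilt stability [6, 16]. Since $g$ is prox-regular, adding two instances of (2.1) gives $r_0,\varepsilon>0$ such that

$$\langle u-u',x-x'\rangle\ge-r_0\|x-x'\|^2\quad\text{for }(x,u),(x',u')\in\mathcal T_\varepsilon(g).\tag{B.4}$$

Fix $R>r_0$. On a ball around $0$, the map $J=I+RS$ is strongly monotone with modulus $1$ and Lipschitz with some constant $L$, and $J(0)=0$. For small $z$, the map $u'\mapsto u'-L^{-2}(J(u')-z)$ is a contraction of that ball into itself. Thus $J(u')=z$ has a solution, and it satisfies $\|u'\|\le\|z\|$.

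Let $(x,u)\in\operatorname{gph}\partial g$ be attentively close to $(0,0)$, and solve $J(u')=u+Rx$. Then $(S(u'),u')\in\mathcal T_\varepsilon(g)$ and $u-u'=-R(x-S(u'))$. By (B.4), $x=S(u')$ and $u=u'$. So (B.3) holds at every such pair, and $\operatorname{cnv}g(0\,|\,0)\ge\sigma>0$. ∎
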